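# No-Regret Learning on Every Time Window in Unknown Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A player in an unknown repeated game observes a noisy reward and, after acting, the actions of her opponents. We ask whether she can have small regret on *every window of consecutive rounds*. This is possible with full information and impossible with bandit feedback alone. We determine, up to logarithmic factors, all achievable guarantees for matrix, linear and Matérn games. Regret $F(n)$ on all windows of length $n$ is achievable exactly when, wherever $F(n)$ is nontrivial,
$$F(n)F(n')\gtrsim\min\{Dn',\,Gn\}\qquad\text{for all } n'\ge n.$$
Here $D$ measures the difficulty of learning against one opponent action, and $G$ that of learning the whole game. For $K\times M$ matrix games, the best square-root guarantee is $\tilde\Theta(M^{1/4}\sqrt{Kn})$. For Matérn games, the best exponent solves a quadratic equation and is typically irrational. For an arbitrary kernel, our algorithm attains on every window the geometric mean of the regret bounds of Exp3 and GP-MW.

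## 1 Introduction

A driver who chooses a route every morning faces other drivers whose habits change. Small regret over a year does not protect her from a month on the wrong road, because gains in other months can hide the loss. A stronger requirement is that she compete, in every window of time, with the best action for that window. If all players meet it, their empirical play in every long enough window is an approximate coarse correlated equilibrium.

Sessa, Bogunovic, Kamgarpour and Krause [18] studied unknown games in which a player sees her noisy reward and her opponents' actions. Their algorithm, GP-MW, uses Gaussian process (GP) confidence bounds in place of the missing full-information feedback. Regret on windows is a natural test of this substitution, since full information and bandit feedback differ there in whether learning is possible at all. We ask what can be guaranteed in their model.

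| | Full information [5] | Bandit [5] | GP-MW adapted to windows | Window-MW (this paper) |
|---|---|---|---|---|
| **Feedback** | all rewards | own reward | own reward, opponents' actions | own reward, opponents' actions |
| **$K\times M$ matrix** | $\sqrt n$ | no $n^{1-c}$ bound | $\sqrt{KMn}$ | $M^{1/4}\sqrt{Kn}$ |
| **General kernel** | $\sqrt n$ | no $n^{1-c}$ bound | $\gamma_T\sqrt n$ | $\min\{K,\gamma_T\}^{1/4}\sqrt{\gamma_Tn}$ |

*Table 1: Regret on all windows of length $n$, simultaneously for all $n\le T$, up to logarithms. The player has $K$ actions and $\gamma_T$ is the maximum information gain. The last column is optimal for matrix games and for linear kernels.*

**Related Work.** Regret on windows was studied by Hazan and Seshadhri [8]. Daniely, Gonen and Shalev-Shwartz [5] obtained $\tilde O(\sqrt n)$ with full information and called such bounds *strongly adaptive*. They also proved that no bandit algorithm attains $n^{1-c}\operatorname{polylog}T$ for any $c>0$; see [15] for a related obstruction. Lu et al. [14] recover $\tilde O(\sqrt{Kn})$ by querying a second action for free. Our player has no such query.

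Work on our feedback model has considered the whole horizon [10, 16, 18, 19]. Replacing Hedge in GP-MW by a strongly adaptive method gives the GP-MW column of Table 1, by the argument of [18] (with entrywise confidence intervals for matrices). We know of no better bound on windows. Recent adversarial kernel bandit algorithms [11, 23] attain $\tilde O(\sqrt{T\gamma_T})$ over the whole horizon, but they do not observe the opponents and are subject to the impossibility result of [5].

Jin [13] found the rate $K^{1/4}\sqrt{dT}$, for $K\le d$, in linear contextual bandits whose menus depend on the parameter and the history. Our linear lower bound uses the same adversarial power and has the same form. The problems differ: there the menu is shown before play, and regret is measured over the whole horizon against the best arm of each menu.

We build on several known tools: regularized importance weighting with a bonus [4, 11, 23, 24], switching between importance weighting and a reward model [21], designs with bounded density [6], multiple learning rates [7], weight sharing [9], and local GP models [12]. Our lower bounds start from the hidden-window argument of [5] and the bump functions of [17].

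**Contributions.** We propose Window-MW and bound its regret on all windows for every kernel (Theorem 1 and Corollary 1). We then characterize the entire trade-off between short and long windows in three families of games (Theorem 2). This gives the optimal rates in Table 1 (Corollary 2) and the optimal Matérn exponent (Corollary 3).

## 2 Problem Formulation

We follow one player, with action set $\mathcal A$. The joint action of her opponents, or a sufficient aggregate of it, lies in $\mathcal B$. Her reward function $r:\mathcal A\times\mathcal B\to[-1,1]$ is fixed and unknown. In rounds $t=1,\dots,T$, the actions $a_t$ and $b_t$ are chosen simultaneously. A *window* is a set $I$ of consecutive rounds, and its regret is
$$R(I)=\max_{a\in\mathcal A}\sum_{t\in I}\big(r(a,b_t)-r(a_t,b_t)\big).$$

**Feedback model.** After round $t$ the player observes $b_t$ and $y_t=r(a_t,b_t)+\zeta_t$. The noise $\zeta_t$ is 1-sub-Gaussian conditionally on the past and on $(a_t,b_t)$. In the lower bounds it is standard normal. The opponents may know $r$ and all past actions and observations.

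**Regularity assumption on rewards.** We assume $\|r\|_k\le1$ in the reproducing kernel Hilbert space of a known kernel $k$. Thus $r(x)=\langle r,\phi(x)\rangle$ with $\phi(x)=k(x,\cdot)$. Two quantities govern our bounds.

The first concerns one opponent action at a time. Let $\dim(\varepsilon)$ be the least $m$ such that, for every $b$, the vectors $\{\phi(a,b):a\in\mathcal A\}$ lie within distance $\varepsilon$ of a subspace of dimension at most $m$. The subspace may depend on $b$.

The second concerns the whole game. A *confidence model* consists of functions $\mu_t:\mathcal A\times\mathcal B\to[-1,1]$ and $u_t:\mathcal A\times\mathcal B\to[0,2]$, computed from the rounds before $t$. It is *valid* if $|\mu_t-r|\le u_t$ everywhere for all $t\le T$. It has *cost $\Gamma$ at accuracy $\varepsilon$* if, on every play,
$$\sum_{t=1}^T\big(u_t(a_t,b_t)-\varepsilon\big)_+\le\Gamma/\varepsilon .$$

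The standard example, for $k(x,x)\le1$, is the GP posterior with unit noise variance. Let
$$\gamma_T=\sup_{x_1,\dots,x_T}\tfrac12\log\det\big(\mathrm{Id}+[k(x_s,x_t)]_{s,t}\big),\qquad \beta=1+\sqrt{2(\gamma_T+\log(1/\delta))}.$$
Let $\mu_t$ be the posterior mean clipped to $[-1,1]$, and let $u_t=\min\{2,\beta\sigma_{t-1}\}$, where $\sigma_{t-1}$ is the posterior standard deviation. This model is valid with probability at least $1-\delta$ ([1]; [18, Lemma 1]). By [20, Lemmas 5.3 and 5.4],
$$\sum_{t}u_t(a_t,b_t)^2\le3\beta^2\gamma_T. \tag{1}$$
Since $(u-\varepsilon)_+\le u^2/(4\varepsilon)$, it has cost $\beta^2\gamma_T$ at every accuracy.

## 3 The Window-MW Algorithm

Let $|\mathcal A|=K$. Once $b_t$ is revealed, the player can estimate $r(a,b_t)$ in two ways. Importance weighting works well if actions resembling $a$ were likely in this round. The confidence model works well if outcomes resembling $(a,b_t)$ have occurred before. Window-MW uses whichever estimate needs the smaller bonus. It does so at $J\le T$ *levels*, which serve different window lengths.

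---

**Algorithm 1: Window-MW**

**Input:** for each level $j$, an accuracy $\varepsilon_j\in(0,1]$, a rate $\eta_j\in(0,\varepsilon_j/500]$, and a confidence model $(\mu^j_t,u^j_t)$.

Set $w_1(a,j)=1$ for all $a,j$. For $t=1,\dots,T$:

1. Form the distribution $q_t(a,j)\propto\eta_jw_t(a,j)$ and its marginal $p_t(a)=\sum_jq_t(a,j)$. Play $a_t\sim p_t$ and observe $y_t,b_t$.

2. Write $\phi_a=\phi(a,b_t)$ and $\Sigma(\pi)=\sum_a\pi(a)\,\phi_a\otimes\phi_a$. For each $j$, compute
$$\pi_j\in\operatorname*{arg\,max}_{0\le\pi\le p_t}\Big\{\eta_j\log\det\Big(\mathrm{Id}+\frac{\Sigma(\pi)}{\eta_j\varepsilon_j}\Big)-\varepsilon_j\sum_a\pi(a)\Big\}. \tag{2}$$
Put $V_j=\eta_j\varepsilon_j\mathrm{Id}+\Sigma(\pi_j)$ and $h_t(a,j)=\eta_j\langle\phi_a,V_j^{-1}\phi_a\rangle$.

3. For each $(a,j)$, set
$$z_t(a,j)=\begin{cases}\dfrac{\pi_j(a_t)}{p_t(a_t)}\langle\phi_a,V_j^{-1}\phi_{a_t}\rangle\,y_t&\text{if }h_t(a,j)\le u^j_t(a,b_t),\\[2mm] \mu^j_t(a,b_t)&\text{otherwise,}\end{cases}$$
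$$s_t(a,j)=\big(\min\{h_t(a,j),u_t^j(a,b_t)\}-\varepsilon_j\big)_+ .$$

4. Let $\bar s_t=\sum_{a,j}q_t(a,j)s_t(a,j)$, and let $X_t(a,j)$ be $\eta_j(z_t(a,j)-y_t)$ clipped to $[-1,1]$. Update
$$g_t(a,j)=X_t(a,j)+\eta_j\big(5s_t(a,j)-10\bar s_t-7\varepsilon_j\big),\qquad w_{t+1}(a,j)=1+w_t(a,j)\,e^{g_t(a,j)}.$$

---

Problem (2) is a concave maximization over a box and involves only a $K\times K$ Gram matrix. It discards the part of the sampling distribution that is not needed for accuracy $\varepsilon_j$. As a result, a coarse level pays only for $\dim(\varepsilon_j)$ directions.

Throughout, $\delta\in(0,1)$ and $\ell=\log(4K(T+1)^3/\delta)$. The notation $\tilde O$ hides powers of $\ell$. All proofs are in the supplementary material.

**Theorem 1.** *Suppose that model $j$ has cost $\Gamma_j$ at accuracy $\varepsilon_j$, and that all models are simultaneously valid with probability at least $1-\delta$. Then, with probability at least $1-2\delta$, every window $I$ satisfies, with $n=|I|$,*
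$$R(I)\le\min_j\Big(14\varepsilon_jn+\frac{3\ell}{\eta_j}\Big)+10\sum_{j=1}^J\min\Big\{\eta_j\dim(\varepsilon_j)\,n,\ \frac{2\Gamma_j+4\ell}{\varepsilon_j}\Big\}.$$

The first term is the regret of the level best suited to $I$. The second is the cost of exploration by all levels. Each level pays at a bandit rate per round, but in total it pays no more than the cost of learning the game to its own accuracy. Observing the opponents is what provides this cap.

**Corollary 1.** *Let $k(x,x)\le1$ and $D=\min\{K,1+3\gamma_T\}$. With the GP model and suitable levels, with probability at least $1-2\delta$, every window satisfies, with $n=|I|$,*
$$R(I)=O\Big(\big[\sqrt{nD\ell}\,\big]^{1/2}\cdot\big[\sqrt{n\ell}+\beta\sqrt{n\gamma_T}\,\big]^{1/2}\Big).$$

The first bracket is the bound of Exp3 [2], with $D\le K$ in place of $K$. The second is the bound of GP-MW. Although Exp3 has no such guarantee on windows, the geometric mean of the two bounds holds on all of them.

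## 4 The Optimal Trade-off

We consider three families of games, with $K\ge2$ in the first two.

| Family | Reward functions | $D_\varepsilon$ | $G_\varepsilon$ |
|---|---|---|---|
| Matrix | $r\in[-1,1]^{K\times M}$ | $K$ | $KM$ |
| Linear | $r(a,b)=\langle\theta,b(a)\rangle$, where $\theta$ and $b(1),\dots,b(K)$ lie in the unit ball of $\mathbb R^d$, $d\ge2$ | $\min\{K,d\}$ | $d^2$ |
| Matérn | unit ball of the Matérn-$\nu$ space on $\mathcal A\times\mathcal B=[0,1]^{d_1}\times[0,1]^{d_2}$ | $\varepsilon^{-d_1/\nu}$ | $\varepsilon^{-(d_1+d_2)/\nu}$ |

Constants are absolute in the first two families. In the third they may depend on $\nu>0$, on $d_1,d_2\ge1$ and on the length scale. There the algorithm runs on a grid of $K=T^{O(1)}$ actions, while regret is measured against all of $\mathcal A$.

A *profile* is a positive function $F$ on $\{1,\dots,T\}$ such that $F(n)$ is nondecreasing and $F(n)/n$ is nonincreasing. It is *admissible* if
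$$F(n)F(n')\ \ge\ \min\{D_\varepsilon n',\,G_\varepsilon n\}\qquad\text{whenever } n\le n'\le T\text{ and }\varepsilon:=F(n)/n\le1. \tag{3}$$

**Theorem 2.** *Fix one of the three families and a profile $F$.*

*(a) If $F$ is admissible, Window-MW can be tuned so that, for every game and all opponents, with probability at least $1-2\delta$, $R(I)=\tilde O(F(|I|))$ for all windows $I$.*

*(b) If some algorithm has $\mathbb E R(I)\le F(|I|)$ for all games, opponents and windows, then $CF$ is admissible. Here $C$ is a constant for matrix and Matérn games, and $C=O(\sqrt{\log d})$ for linear games.*

Taking $\delta$ of order $1/T$ turns (a) into a bound in expectation, so the two parts match.

To interpret (3), note that regret $F(n)$ requires the player to detect a gap of order $\varepsilon$ within $n$ rounds. Checking for one costs $D_\varepsilon/\varepsilon$. A window of length $n'$ contains $n'/n$ such checks, unless the player first learns the entire game at cost $G_\varepsilon/\varepsilon$. Condition (3) says that $F(n')$ covers the cheaper option.

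### 4.1 Matrix and linear games

Here $D$ and $G$ do not depend on $\varepsilon$.

**Corollary 2.** *Let $c_*=(DG)^{1/4}$, that is,*
$$c_*=\sqrt K\,M^{1/4}\ \text{ for matrix games},\qquad c_*=\min\{K,d\}^{1/4}\sqrt d\ \text{ for linear games}.$$
*Regret $\tilde O(c_*\sqrt{|I|})$ on all windows is achievable. If $T\ge4G^{3/2}D^{-1/2}$, any guarantee $\mathbb ER(I)\le c\sqrt{|I|}$ has $c=\Omega(c_*)$ for matrix games and $c=\Omega(c_*/\sqrt{\log d})$ for linear games.*

Since $\gamma_T=\tilde O(d)$ in linear games, Corollary 1 cannot be improved in general beyond logarithms.

Summing over $S$ windows gives regret $\tilde O(c_*\sqrt{ST})$ against every action sequence with $S$ constant pieces, without knowledge of $S$. In the other direction, optimality over the whole horizon has a price. In matrix games, an achievable profile with $F(T)=O(\sqrt{KT})$ must have $F(\lceil T/M\rceil)=\Omega(\min\{T/M,\sqrt{KT}\})$.

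### 4.2 The case of continuous action sets

**Corollary 3.** *In Matérn games, let $\kappa_*$ be the positive root of*
$$d_2\kappa^2+(2\nu+d_1)\kappa=\nu .$$
*Regret $\tilde O(|I|^{1-\kappa_*})$ on all windows is achievable. For $\kappa>\kappa_*$, no algorithm guarantees $\mathbb ER(I)\le T^{o(1)}|I|^{1-\kappa}$ on all windows.*

Equivalently, $\kappa_*=\nu/(2\nu+d_1+\kappa_*d_2)$. The familiar kernel bandit value in dimension $d$ is $\nu/(2\nu+d)$, so each of the opponents' dimensions counts as a fraction $\kappa_*$ of a dimension. For $\nu=d_1=d_2=1$ the regret exponent is $(5-\sqrt{13})/2\approx0.697$. It lies between the one- and two-dimensional bandit exponents $2/3$ and $3/4$. With many opponents, $\kappa_*$ decays like $\sqrt{\nu/d_2}$, whereas learning the joint reward function would give $\nu/d_2$.

## 5 Conclusions

Observing the opponents makes small regret on every window possible, and inequality (3) describes its price in three standard families of games. One algorithm attains every admissible profile.

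We have not optimized logarithmic factors, and the discretization for continuous actions is exponential in $d_1$. The matrix and Matérn lower bounds use a fixed sequence of opponent actions. The linear lower bound uses opponents who know the game and see the player's rewards. We leave open the optimal linear trade-off against weaker opponents.

---

# Supplementary Material

## A Proof of Theorem 1

Let $\mathbb E_t$ denote expectation conditional on the rounds before $t$ and on $b_t$. Under this conditioning, $q_t,\pi_j,h_t,s_t$ are fixed, $a_t\sim p_t$, and $\mathbb E_t[y_t^2\mid a_t]\le2$. We drop indices when they are fixed.

**Lemma 1.** *For every round and level,*
$$\sum_ap_t(a)\,s_t(a,j)\le\eta_j\dim(\varepsilon_j). \tag{4}$$
*If $|\mu^j_t(a,b_t)-r(a,b_t)|\le u^j_t(a,b_t)$, then the pair $(a,j)$ also satisfies*
$$|\mathbb E_tz-r(a,b_t)|\le\varepsilon+s,\qquad \eta\,\mathbb E_tz^2\le2(\varepsilon+s). \tag{5}$$

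*Proof.* The partial derivative of the objective in (2) with respect to $\pi(a)$ is $h(a)-\varepsilon$. At the maximizer, $h(a)>\varepsilon$ therefore forces $\pi(a)=p(a)$, and $h(a)<\varepsilon$ forces $\pi(a)=0$. With $\Sigma=\Sigma(\pi)$,
$$\sum_ap(a)(h(a)-\varepsilon)_+=\sum_a\pi(a)(h(a)-\varepsilon)=\eta\operatorname{tr}(\Sigma V^{-1})-\varepsilon\sum_a\pi(a).$$
Let $P$ project onto a subspace of dimension at most $\dim(\varepsilon)$ that is within $\varepsilon$ of every $\phi_a$. The operator $\Sigma V^{-1}$ is bounded above by both $\mathrm{Id}$ and $\Sigma/(\eta\varepsilon)$. Hence
$$\operatorname{tr}(\Sigma V^{-1})\le\operatorname{tr}P+\frac{\operatorname{tr}((\mathrm{Id}-P)\Sigma)}{\eta\varepsilon}\le\dim(\varepsilon)+\frac\varepsilon\eta\sum_a\pi(a).$$
Since $s\le(h-\varepsilon)_+$, this proves (4).

For (5), note that $\varepsilon+s=\max\{\varepsilon,\min\{h,u\}\}$. If $h>u$, then $z=\mu$ has error at most $u$, and $\eta z^2\le\eta\le\varepsilon$. If $h\le u$, then
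$$\mathbb E_tz=\langle\phi_a,V^{-1}\Sigma r\rangle=r(a,b_t)-\eta\varepsilon\langle\phi_a,V^{-1}r\rangle.$$
By Cauchy–Schwarz, the bias is at most $\eta\varepsilon\sqrt{h/\eta}/\sqrt{\eta\varepsilon}=\sqrt{\varepsilon h}\le\max\{\varepsilon,h\}$. Finally, $\pi\le p$ gives
$$\eta\,\mathbb E_tz^2\le2\eta\langle\phi_a,V^{-1}\Sigma V^{-1}\phi_a\rangle\le2h.\qquad\square$$

We now prove the theorem. Whether the models are correct on $\mathcal A\times\{b_t\}$ is determined before $a_t$ is drawn. We stop all processes below just before the first round in which one is incorrect. This lets us use (5), and it changes nothing on the event that all models are valid.

**Exponential moments.** Put $\Delta_t(a)=r(a,b_t)-\sum_{a'}p_t(a')r(a',b_t)$ and $Y=\eta(z-y_t)$. By (5),
$$|\mathbb E_tY-\eta\Delta|\le\eta(\varepsilon+s),\qquad \mathbb E_tY^2\le2\eta^2(\mathbb E_tz^2+2)\le\eta(5\varepsilon+4s).$$
If $x$ is a real number $y$ clipped to $[-1,1]$, then $e^x\le1+y+y^2$. This is standard for $|y|\le1$. The right side is at least $3$ for $y>1$, and at least $1$ for $y<-1$. Applying the inequality to $\pm Y$ gives
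$$\mathbb E_te^{\pm X}\le\exp\big(\eta(\pm\Delta+6\varepsilon+5s)\big). \tag{6}$$
We use four events, each of probability at least $1-\delta/4$.

**(i) The weights stay small.** Let $v=\Delta+10(s-\bar s)$. Then $|v|\le22$, so $|\eta v|\le1/2$ and $\eta^2v^2\le\eta\varepsilon$. By (6),
$$\mathbb E_te^{g}\le e^{\eta v-\eta\varepsilon}\le e^{\eta v-\eta^2v^2}\le1+\eta v.$$
The $q_t$-average of $v$ is zero, so $\sum_{a,j}w_t(a,j)\eta_jv_t(a,j)=0$. Thus $W_t=\sum_{a,j}w_t(a,j)$ satisfies $\mathbb E_tW_{t+1}\le W_t+KJ$.

It follows that $W_t+KJ(T+1-t)$ is a nonnegative supermartingale for $t\le T+1$, starting at $KJ(T+1)$. By Ville's inequality, $\max_tW_t\le e^\ell$ with probability at least $1-\delta/4$. All weights are at least $1$, and $w_{t+1}\ge w_te^{g_t}$. Hence, for all $a,j,I$,
$$\sum_{t\in I}\big[X_t+\eta(5s_t-10\bar s_t-7\varepsilon)\big]\le\ell. \tag{7}$$

**(ii) The estimates are not too small.** Use (6) with the minus sign, Markov's inequality, and a union bound over at most $KJT^2$ triples. For all $a,j,I$,
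$$\sum_{t\in I}\big[-X_t+\eta(\Delta_t-6\varepsilon-5s_t)\big]\le\ell. \tag{8}$$

**(iii) Realized rewards are close to their means.** By the Azuma–Hoeffding inequality and a union bound over windows, for all $I$ and $j$,
$$\sum_{t\in I}\Big(\sum_ap_t(a)r(a,b_t)-r(a_t,b_t)\Big)\le\sqrt{2n\ell}\le\varepsilon_jn+\ell/\eta_j. \tag{9}$$

**(iv) Total exploration is bounded.** Fix $j$ and let $Z_t=s_t(a_t,j)\in[0,2]$. Since $e^{-x/2}\le1-x/4$ on $[0,2]$, the process $\exp\sum_t(\mathbb E_tZ_t/4-Z_t/2)$ is a supermartingale. By Markov's inequality and a union bound, for all $j$,
$$\sum_{t=1}^T\sum_ap_t(a)s_t(a,j)\le2\sum_{t=1}^TZ_t+4\ell\le\frac{2\Gamma_j+4\ell}{\varepsilon_j}. \tag{10}$$

Add (7) and (8), divide by $\eta_j$, and add (9). For every $j$ this gives
$$R(I)\le14\varepsilon_jn+3\ell/\eta_j+10\sum_{t\in I}\bar s_t.$$
Finally, $\bar s_t\le\sum_j\sum_ap_t(a)s_t(a,j)$. Bounding the contribution of each level by (4) or by (10) completes the proof. $\square$

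## B Proof of Corollary 1

Put $G=\beta^2\gamma_T+\ell$ and $\Lambda=500\sqrt{DG/\ell}\ge500$. Use the accuracies $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ with $\varepsilon\ge\sqrt{\ell\Lambda/T}$, and the rates $\eta=\varepsilon/\Lambda$.

We first show that $\dim(\varepsilon)\le D$ at these accuracies. Clearly $\dim(\varepsilon)\le K$. Suppose that $\dim(\varepsilon)\ge m:=\lfloor3\gamma_T\rfloor+1$. We can then choose $m$ feature vectors greedily, each farther than $\varepsilon$ from the span of its predecessors. Their Gram matrix $H$ has $\det H>\varepsilon^{2m}$.

Repeat each point $N=\lceil\varepsilon^{-2}\rceil$ times. Since $\ell\Lambda\ge500\sqrt G\ge500\sqrt{2\gamma_T^2+1}\ge2m$, we have $mN\le2m/\varepsilon^2\le T$. Minkowski's determinant inequality now gives the contradiction
$$\gamma_T\ge\tfrac12\log\det(\mathrm{Id}+NH)\ge\tfrac m2\log\big(1+N(\det H)^{1/m}\big)\ge\tfrac m2\log2>\gamma_T.$$

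If $n\le\ell\Lambda$, then $R(I)\le2n\le2\sqrt{\ell\Lambda n}$. This also covers the case with no levels, in which play is arbitrary.

Otherwise some accuracy lies within a factor $2$ of $\sqrt{\ell\Lambda/n}$, and the first term of Theorem 1 is $O(\sqrt{\ell\Lambda n})$. By summing two geometric series, the second term is at most
$$10\sum_\varepsilon\min\{\varepsilon Dn/\Lambda,\ 4G/\varepsilon\}=O\big(\sqrt{DGn/\Lambda}\big).$$
Both terms are $O((D\ell G)^{1/4}\sqrt n)$. $\square$

## C Proof of Theorem 2(a)

**Lemma 2.** *In each family and for $T^{-1/2}\le\varepsilon\le1$, we have $\dim(\varepsilon)=O(D_\varepsilon)$, and there is a confidence model of cost $\tilde O(G_\varepsilon)$ at accuracy $\varepsilon$. Any $T$ of these models are simultaneously valid with probability at least $1-\delta$.*

*Proof.* **Matrix games.** Take $k(x,x')=KM\cdot\mathbf 1\{x=x'\}$. Then $\|r\|_k\le1$ and $\dim(\varepsilon)\le K$. (Theorem 1 does not require $k\le1$.)

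We use one model for all accuracies. For an entry visited $N\ge1$ times, let $\mu$ be the clipped empirical mean and $u=\min\{2,\sqrt{2\ell/N}\}$. For an unvisited entry, let $\mu=0$ and $u=2$. Index the entries by order of first visit. The sub-Gaussian martingale tail bound, with a union over at most $T$ entries and $T$ values of $N$, gives failure probability at most $2T^2e^{-\ell}\le\delta$. Moreover,
$$\sum_tu_t(a_t,b_t)^2\le KM\big(4+2\ell(1+\log T)\big),$$
so the cost is $O(KM\ell^2)$.

**Linear games.** Here $\dim(\varepsilon)\le\min\{K,d\}$ and $\gamma_T\le\frac d2\log(1+T)$. The GP model has cost $O(d^2\ell^2)$ at all accuracies.

**Matérn games.** Put $d=d_1+d_2$. The kernel has $k(x,x)=1$ and spectral density $S(\omega)\asymp(1+|\omega|^2)^{-\nu-d/2}$. We recall the standard local approximation bound (cf. [22]).

On a cube of side $\rho\le1$, let $\lambda_i$ be the tensor Lagrange polynomials of degree $q=\lceil\nu\rceil$ at $m_0=(q+1)^d$ equally spaced nodes $x_i$. Interpolation reproduces Taylor polynomials of degree $q$, and $\sum_i|\lambda_i|$ is bounded independently of $\rho$. Its error on $x\mapsto e^{\mathrm i\omega\cdot x}$ is therefore $O(\min\{1,(\rho|\omega|)^{q+1}\})$. For $x$ in the cube,
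$$\Big\|\phi(x)-\sum_i\lambda_i(x)\phi(x_i)\Big\|^2\le C\int\min\{1,(\rho|\omega|)^{2q+2}\}\,|\omega|^{-2\nu-d}\,d\omega=O(\rho^{2\nu}). \tag{11}$$
Covering $\mathcal A\times\{b\}$ by cubes of side of order $\varepsilon^{1/\nu}$ gives $\dim(\varepsilon)=O(\varepsilon^{-d_1/\nu})$.

For the model, let $N=\lceil C_0\ell^2/\varepsilon^2\rceil$ with a large constant $C_0$. Partition the domain into $Q=O(N^{d/(2\nu)})$ cubes on which the left side of (11) is at most $1/N$. The Gram matrix of at most $N$ points in one cube is then a sum of two positive semidefinite matrices. One has rank at most $m_0$ and trace at most $N$, and the other has trace at most $1$. By subadditivity of $\log\det(\mathrm{Id}+\cdot)$, the information gain of these points is at most
$$\gamma'=\tfrac{m_0}2\log(1+N)+\tfrac12.$$

Keep a separate GP model in each cube, with $\beta'=1+\sqrt{2(\gamma'+\log(QT/\delta))}$. Give it an observation from its cube only if $u_t(a_t,b_t)>\varepsilon$ and it holds fewer than $N$ observations. This decision precedes the noise, so the GP confidence bound applies. The combined model fails with probability at most $\delta/T$.

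By (1), the squared widths of the observations given to one cube sum to at most
$$3\beta'^2\gamma'=O\big((\ell+\log C_0)^2\big)<N\varepsilon^2$$
when $C_0$ is large enough. The limit $N$ is therefore never reached, and every round with $u_t(a_t,b_t)>\varepsilon$ is used. The cost is at most $Q\beta'^2\gamma'=O(\ell^{2+d/\nu}\varepsilon^{-d/\nu})$. $\square$

**Discretization.** In Matérn games,
$$\|\phi(x)-\phi(x')\|^2\le\int\min\{4,|\omega|^2|x-x'|^2\}S(\omega)\,d\omega=O\big(|x-x'|^{\min\{\nu,1\}}\big).$$
A grid of $T^{O(1)}$ actions thus approximates every action's reward to $O(1/T)$, uniformly in $b$. It adds $O(1)$ to each $R(I)$. This is harmless: either $F(1)>1$, or (3) with $n=n'=1$ gives $F(1)\ge1$.

**Choice of levels.** Take one level for every power of two $n_j\le T$ with $F(n_j)\le n_j$, and set
$$\varepsilon_j=F(n_j)/n_j,\qquad\eta_j=1/(500F(n_j)).$$
Since $G_\varepsilon\ge D_\varepsilon\ge1$, condition (3) with $n=n'=n_j$ gives
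$$F(n_j)^2\ge D_{\varepsilon_j}n_j\ge n_j. \tag{12}$$
Hence $\eta_j\le\varepsilon_j/500$ and $\varepsilon_j\ge T^{-1/2}$. Theorem 1 therefore applies with the models of Lemma 2.

Consider a window of length $n$, and let $n_0$ be the largest power of two not exceeding $n$. If $F(n_0)>n_0$, then $R(I)\le2n\le4F(n)$ under any play. Otherwise $n_0$ defines a level, and the first term in Theorem 1 is $O(\ell F(n))$.

In the second term, level $j$ contributes at most a polylogarithmic factor times
$$\frac{\min\{D_{\varepsilon_j}n,\ G_{\varepsilon_j}n_j\}}{F(n_j)}.$$
If $n_j\le n$, this is at most $F(n)$ by (3). If $n_j>n$, then by (12) it is at most $nF(n_j)/n_j\le F(n)$. There are $O(\ell)$ levels, which proves the claim. $\square$

## D Proof of Theorem 2(b)

Fix $n\le n'\le T$ with $\varepsilon:=CF(n)/n\le1$, where $C$ is sufficiently large. We must show that $C^2F(n)F(n')\ge\min\{D_\varepsilon n',G_\varepsilon n\}$.

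We divide time into blocks of length $n$. The opponents hold their action fixed within each block, so the regret of a block is always nonnegative.

### D.1 Matrix and Matérn games

Put $\Delta=8F(n)/n=8\varepsilon/C$. We construct a safe action $a^0$, disjoint sets of risky actions $A_1,\dots,A_L$, opponent actions $b^1,\dots,b^{M'}$, and games $r_0$ and $r_{ij}$ with these properties:

- $r_0\le\Delta$ everywhere, $r_0(a^0,\cdot)=\Delta$, and $r_0=0$ at risky actions.
- On $\mathcal A\times\{b^1,\dots,b^{M'}\}$, the game $r_{ij}$ differs from $r_0$ only on $A_j\times\{b^i\}$. There it takes values in $[0,2\Delta]$ and attains $2\Delta$.
- $L\ge D_\varepsilon/2$ and $LM'\ge G_\varepsilon/2$.

For matrices, take $L=K-1$ and $M'=M$, and let $r_{ij}$ change one entry to $2\Delta$.

For Matérn games, take a grid of side $\rho$, where $1/\rho=2\lceil\varepsilon^{-1/\nu}\rceil$. Let the $A_j$ be the open grid cubes in the half of $\mathcal A$ with first coordinate below $1/2$. Let the $b^i$ be the centres of the grid cubes of $\mathcal B$. Then $L=\rho^{-d_1}/2$ and $M'=\rho^{-d_2}$.

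Let $r_0=\Delta\chi$ for a fixed smooth compactly supported function $0\le\chi\le1$. We choose $\chi$ to vanish when $a$ is in that half, and to equal $1$ on $\{a^0\}\times\mathcal B$, where $a^0=(1,\dots,1)$. To obtain $r_{ij}$, add a rescaled fixed smooth bump of height $2\Delta$, centred and supported in the corresponding product cube. The Matérn norm on $\mathbb R^d$ is equivalent to the $H^{\nu+d/2}$ norm, and restriction does not increase it [22]. All these games thus have norm $O(\Delta\rho^{-\nu})=O(1/C)$, which is at most $1$ for large $C$.

Let $m=\min\{\lfloor n'/n\rfloor,M'\}$, and let the opponents play $b^i$ in block $i\le m$. Let $N_{ij}$ count the plays in $A_j$ during block $i$. The regret of this block is at least $\Delta N_{ij}$ under $r_0$, and at least $\Delta(n-N_{ij})$ under $r_{ij}$. By Markov's inequality,
$$\mathbb P_0(N_{ij}\ge n/2)\le\tfrac14,\qquad\mathbb P_{ij}(N_{ij}<n/2)\le\tfrac14.$$
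Apply Pinsker's inequality and the chain rule to the play up to the end of block $i$:
$$\tfrac12\le\mathrm{KL}(\mathbb P_0\|\mathbb P_{ij})\le2\Delta^2\,\mathbb E_0N_{ij}.$$
The regret of the first $m$ blocks under $r_0$ now gives
$$F(n')\ge F(mn)\ge\Delta\sum_{i,j}\mathbb E_0N_{ij}\ge\frac{Lm}{4\Delta}=\frac{Lmn}{32F(n)}.$$
Since $mn\ge\frac12\min\{n',M'n\}$, we obtain $F(n)F(n')\ge\min\{D_\varepsilon n',G_\varepsilon n\}/128$. $\square$

### D.2 Linear games

Embedding a matrix game would give only $G$ of order $d$. To obtain $d^2$, the opponents hide the good action in the direction of the player's current estimation error.

For $d$ below an absolute constant, apply D.1 with $L=M'=1$. Give the risky action feature $e_2$ and all other actions feature $e_1$. This yields $F(n)F(n')\ge n/32$, which suffices.

Assume from now on that $d$ is large. For a small absolute constant $c_0$, put
$$d'=d-1,\qquad L=\min\{K-1,\lfloor c_0d/\log d\rfloor\},\qquad m=\min\{\lfloor n'/n\rfloor,d^2\},\qquad\Delta=\frac{24F(n)}n\le\frac1{33}.$$

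**The null environment.** Draw $\xi_0\in[-1,1]^{d'}$ with independent coordinates, each standard normal conditioned on $[-1,1]$. Their variance exceeds $0.29$. Set $\theta=(\Delta,\,32\Delta\xi_0/\sqrt{d'})$, so that $\|\theta\|\le1$.

At the start of each block, the opponents compute the posterior of $\xi_0$ given the history, and its mean $\bar\xi$. They draw $\xi_1,\dots,\xi_L$ independently from this posterior. Risky action $j\le L$ receives the feature $(0,(\xi_j-\bar\xi)/(2\sqrt{d'}))$, which has norm at most $1$. All other actions are safe, with feature $e_1$ and reward $\Delta$. If the hidden parameter is $\xi$, risky action $j$ has mean
$$f_j(\xi)=\frac{16\Delta}{d'}\langle\xi,\xi_j-\bar\xi\rangle\in[-32\Delta,32\Delta].$$
The assumed guarantee holds for every $\theta$ and all opponents, so it holds on average in this environment and in those below.

**Concentration.** Features and actions are drawn using only the history, so they contribute no likelihood factors. Every posterior thus has density proportional to $\exp(-\|\xi\|^2/2-U(\xi))$ on the cube, with $U$ convex.

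By the Brascamp–Lieb inequality [3], a standard Gaussian density multiplied by a log-concave function and normalized has covariance at most $\mathrm{Id}$. This applies to the posterior and to all its exponential tilts. Integrating the Hessian of the log moment generating function gives
$$\mathbb E\exp\langle v,\xi-\bar\xi\rangle\le\exp(\|v\|^2/2) \tag{13}$$
under the prior and under every posterior.

Let $j\ge1$ and $j'\in\{0,\dots,L\}\setminus\{j\}$. Given the history, $\xi_j$ and $\xi_{j'}$ are independent, and $\|\xi_{j'}\|^2\le d'$. For small enough $c_0$, (13) gives
$$\mathbb P\Big(|f_j(\xi_{j'})|>\frac{\Delta}{2\sqrt L}\Big)\le2\exp\Big(-\frac{d'}{2048L}\Big)\le d^{-5}. \tag{14}$$

**Risky plays are costly.** Let $\mathcal N$ be the expected number of risky plays in the first $m$ blocks of the null environment. In each block, except with probability $Ld^{-5}$, all risky means are at most $\Delta/2$. Comparing with a safe action,
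$$F(n')\ge\frac\Delta2\mathcal N-32\Delta n\,mLd^{-5}\ge\frac\Delta2\mathcal N-\frac{768F(n)}{d^2}.$$
For large $d$ this gives $\Delta\mathcal N\le4F(n')$, that is,
$$\Delta^2\mathcal N\le96F(n)F(n')/n. \tag{15}$$
We will prove that
$$\Delta^2\mathcal N\ge\min\{2^{-17}d'^2,\ mL/1090\}. \tag{16}$$
Together, (15) and (16) give $F(n)F(n')=\Omega(\min\{Ln',d^2n\})$. Since $L=\Omega(\min\{K,d\}/\log d)$, the theorem follows. To prove (16), assume that $\Delta^2\mathcal N\le2^{-17}d'^2$.

**The posterior mean stays small.** A safe play reveals nothing about $\xi_0$. A risky play observes $\langle v,\xi_0\rangle$ in unit Gaussian noise, with $\|v\|^2\le1024\Delta^2/d'$. The posterior covariance is at most $\mathrm{Id}$, so this observation carries conditional mutual information at most $\|v\|^2/2$.

The prior is centred. By (13) and the variational formula for relative entropy,
$$\mathrm{KL}(\text{posterior}\,\|\,\text{prior})\ge\sup_v\big(\langle v,\bar\xi\rangle-\|v\|^2/2\big)=\|\bar\xi\|^2/2.$$
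By the chain rule for mutual information, at the start of each of the $m$ blocks,
$$\mathbb E\|\bar\xi\|^2\le1024\Delta^2\mathcal N/d'\le d'/128. \tag{17}$$

Fix one block. Let $\omega$ consist of the preceding history and $\xi_0,\dots,\xi_L$. Let $\mathcal E$ be the event that:

- $\|\bar\xi\|\le\sqrt{d'}/4$;
- $\|\xi_j\|\ge\sqrt{d'}/2$ for all $j\ge1$;
- none of the events in (14) occurs.

The first condition fails with probability at most $1/8$, by (17). Each $\xi_j$ has the prior as its marginal law, so by Hoeffding's inequality the second fails with probability at most $Le^{-\Omega(d)}$. The third fails with probability at most $L^2d^{-5}$. Thus $\mathbb P(\mathcal E)\ge3/4$. On $\mathcal E$, for all $j\ge1$,
$$f_j(\xi_j)\ge\frac{16\Delta}{d'}\|\xi_j\|\big(\|\xi_j\|-\|\bar\xi\|\big)\ge2\Delta .$$

**Every block must be explored.** In alternative environment $j$, the opponents behave as before until this block. They then use the *true* parameter as $\xi_j$ and draw the other vectors from the posterior.

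Given the history, the true parameter is itself a posterior sample. We can therefore realize alternative $j$ by drawing $\omega$ as in the null environment and generating the rewards of this block from $\xi_j$ instead of $\xi_0$. Let $P_j^\omega$ be the resulting law of play in the block, with $j=0$ denoting the null. Let $N_j$ count the plays of risky action $j$ in the block, and put $N=\sum_jN_j$.

On $\mathcal E$, the regret of the block is at least $\Delta N_j/2$ under $P_0^\omega$, and at least $\Delta(n-N_j)$ under $P_j^\omega$. Since $F(n)=\Delta n/24$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}P_0^\omega(N_j\ge n/2)\big]\le\tfrac16,\qquad\mathbb E\big[\mathbf 1_{\mathcal E}P_j^\omega(N_j<n/2)\big]\le\tfrac1{12}.$$
Hence $\mathbb E[\mathbf 1_{\mathcal E}\mathrm{TV}(P_0^\omega,P_j^\omega)]\ge\frac34-\frac16-\frac1{12}=\frac12$. The inequalities of Pinsker and Jensen give $\mathbb E[\mathbf 1_{\mathcal E}\mathrm{KL}(P_0^\omega\|P_j^\omega)]\ge\frac12$.

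On $\mathcal E$, replacing $\xi_0$ by $\xi_j$ changes the mean of action $j$ by at most $33\Delta$. It changes every other risky mean by at most $\Delta/\sqrt L$. Therefore
$$\mathrm{KL}(P_0^\omega\|P_j^\omega)\le\frac{\Delta^2}2\,E_0^\omega\Big[1089N_j+\frac NL\Big].$$
Summing over $j$ and averaging over $\omega$ gives $L/2\le545\Delta^2\,\mathbb E_0N$. Summing over the $m$ blocks gives $\Delta^2\mathcal N\ge mL/1090$, which proves (16). $\square$

## E Proofs of Corollaries 2 and 3

**Corollary 2.** The profile $c_*\sqrt n$ is admissible because $\min\{Dn',Gn\}\le\sqrt{DGnn'}$.

Conversely, suppose that $c\sqrt n$ is admissible with $c\le c_*$. Take $n=\lceil\sqrt{DG}\rceil$ and $n'=n\lceil G/D\rceil$. Then $c\sqrt n\le n$ and $n'\le4G^{3/2}D^{-1/2}\le T$. Condition (3) gives $c^2\sqrt{\lceil G/D\rceil}\ge G$, so $c^2\ge\sqrt{DG/2}$. Both claims now follow from Theorem 2. $\square$

**Corollary 3.** It suffices to consider $0<\kappa\le1$. For $F(n)=n^{1-\kappa}$ and $n'=xn$ with $x\ge1$, condition (3) reads
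$$n^{\,1-2\kappa-\kappa d_1/\nu}\;x^{1-\kappa}\ \ge\ \min\{x,\ n^{\kappa d_2/\nu}\}.$$
The right side is at most $x^{1-\kappa}n^{\kappa^2d_2/\nu}$, with equality at $x=n^{\kappa d_2/\nu}$. The profile is therefore admissible whenever $1-2\kappa-\kappa d_1/\nu\ge\kappa^2d_2/\nu$, that is, whenever $\kappa\le\kappa_*$. Theorem 2(a) gives the upper bound.

If $\kappa>\kappa_*$, take $n=\lfloor T^{\nu/(\nu+\kappa d_2)}\rfloor$ and $n'=T$. The inequality then fails by a fixed positive power of $T$. Multiplying $F$ by $T^{o(1)}$ changes both sides of (3) by factors $T^{o(1)}$, and it keeps $F(n)/n\le1$ for large $T$. The resulting profile is still inadmissible, so Theorem 2(b) rules out the guarantee. $\square$
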